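# The price of private preferences in conflict-free joint decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players with probabilistic preferences over $N$ choices can both be satisfied exactly, with no conflict, when their preferences sum to at most one on every choice. The known construction reads both preferences. We determine how much of this guarantee survives when each player knows only their own preference and the players have classical shared randomness but no communication. Under the same condition on the preferences, the optimal worst-case conflict probability at zero loss tends to $1/6$ as $N$ grows. More generally, if a squared loss $\ell\le1/16$ is allowed, the optimum is within $1/N$ of
$$\frac16-\ell^{1/2}+\frac23\,\ell^{3/4}.$$
For $M$ players at zero loss, with the worst case also taken over $N$, the optimal expected number of selections wasted in conflicts is $(M-\sqrt{M/2})/e+o(\sqrt M)$. Each result consists of an explicit protocol and a matching lower bound for all protocols in this model.

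**Keywords:** joint decision-making · resource allocation · shared randomness · dependent rounding · lower bounds

## 1 Introduction

Shared resources are often claimed by parties who cannot consult each other. Two transmitters may have to pick their frequency bands before either has heard the other. Two learning agents may wish to explore different slot machines without revealing their estimates. In such situations, a rule can be agreed on in advance, but each party must apply it alone.

Shinkawa et al. [1] studied players whose preferences are probability distributions over arms. They proved that two players can follow their preferences exactly and never conflict if and only if the preferences sum to at most one on every arm. Their construction needs both preferences. The follow-up study [2] identified this disclosure as a main drawback and proposed two optical samplers. These rely on interference between preference-dependent photons or on jointly discarding failed trials, and they do not achieve zero loss in general.

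The opposite task, in which silent players try to *agree*, is called correlated sampling. Its optimal worst-case error was determined by Bavarian et al. [3].

For avoidance, the closest work concerns dependent rounding with negatively correlated exponential clocks [4, 5, 6]. With its parameters fixed to $1/2$, the Dirichlet mechanism of [5] needs no communication. It bounds by $1/6$ the conflict probability on an arm to which both players give weight $1/2$. The same number occurs in Pluhár's random-order analysis of hypergraph coloring [7]. However, the bound of [5] applies to one arm at a time, and its sum over the arms is already $1/3$ when both preferences are $(1/2,1/2)$. Harris [8] proved a lower bound for rounding, but it concerns centralized algorithms under correlation constraints.

The question is therefore how close private players can come to the guarantee of [1]. For two players, we find the whole trade-off between loss and conflict, up to an additive $1/N$. The key feature of our protocol is that, for any two preferences, all conflicts occur on a single arm. For $M$ players, independent selection is well known to waste about $M/e$ selections in the worst case. We show that shared randomness can save $(1+o(1))\sqrt{M/2}/e$ of them, and no more when the number of arms is unrestricted. Our lower bounds do not cover entangled players.

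## 2 Theory

### 2.1 Problem formulation

We follow the notation of [1]. Players A and B have probability vectors $\boldsymbol A$ and $\boldsymbol B$ on $N\ge2$ arms. The *popularity* of arm $i$ is $S_i=A_i+B_i$. We call the profile $(\boldsymbol A,\boldsymbol B)$ *feasible* if $S_i\le1$ for all $i$.

**Definition 2.1.** A *protocol* consists of a random variable $\omega$, whose law does not depend on the profile, and two selection rules $f(\boldsymbol A,\omega)$ and $g(\boldsymbol B,\omega)$. In a protocol *with abstention*, a rule may also select no arm.

Private randomness can be included in $\omega$. Let $\pi_A(i)$ and $\pi_B(i)$ be the probabilities that the players select arm $i$. The *loss* and the *conflict probability* are
$$L=\sum_i(\pi_A(i)-A_i)^2+\sum_i(\pi_B(i)-B_i)^2,\qquad C=\sum_i\Pr(f=g=i).$$

For $0\le\tau\le1/4$, define
$$\delta(\tau)=\int_{\sqrt\tau}^{1-\sqrt\tau}u(1-u)\,du=\frac16-\tau+\frac23\tau^{3/2}.$$
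This function decreases from $1/6$ to $0$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $x_+=\max\{x,0\}$.

### 2.2 Theorem 1

#### 2.2.1 Statement

**Theorem 2.1.** *Let $N\ge2$ and $0\le\tau\le1/4$.*

1. *There is a protocol with $L=0$ and $C\le\frac16+(\max_iS_i-1)_+$ on every profile.*
2. *There is a protocol with abstention such that $\pi_A=(1-\tau)\boldsymbol A$, $\pi_B=(1-\tau)\boldsymbol B$ and $C\le\delta(\tau)$ on every feasible profile.*
3. *There is a protocol without abstention such that $L\le\tau^2$ and $C\le\delta(\tau)+1/N$ on every feasible profile.*

The term $(\max_iS_i-1)_+$ is unavoidable even when both preferences are known. At $\tau=1/4$, part 2 gives each player three quarters of their preference for every arm, with no conflicts.

#### 2.2.2 Construction

The players share independent standard normal variables $Z_1,\dots,Z_N$. Player A computes offsets $v_i$ on the support of $\boldsymbol A$ and *nominates* the arm of that support which maximizes $v_i+Z_i$. Player B computes offsets $w_i$ on the support of $\boldsymbol B$ and nominates the arm which maximizes $w_i-Z_i$. Antithetic noise is a familiar device in categorical sampling; see, for example, [9].

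The offsets are chosen so that the nominations have laws $\boldsymbol A$ and $\boldsymbol B$. Their existence is standard in discrete choice theory [10]. Indeed, the function
$$v\mapsto\mathbb E\max_i(v_i+Z_i)-\sum_iA_iv_i$$
is unchanged by adding a constant to $v$. It is at least $(\min_iA_i)(\max_iv_i-\min_iv_i)$, with all indices in the support. It therefore has a minimizer, where its partial derivatives $\Pr(\text{A nominates }i)-A_i$ vanish.

Next, fix a rejection rate $r:(0,1]\to[0,1]$. Player A rejects a nomination of arm $i$ if $Z_i$ is below a threshold. The threshold is set so that exactly a fraction $r(A_i)$ of these nominations is rejected. Player B does the same with $-Z_i$ and $r(B_i)$. The three parts of the theorem use, respectively,
$$r(a)=0,\qquad r(a)=\tau,\qquad r(a)=\min\{1,\tau/\sqrt{2a}\}.\tag{2.1}$$
A nomination that is not rejected is selected. After a rejection, the player abstains in part 2 and selects an independent uniformly random arm in part 3.

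#### 2.2.3 Auxiliary lemmas

For $0<a<1$, put $c(a)=\sqrt2\,\Phi^{-1}(a)$. Then $\int\Phi(z+c(a))\varphi(z)\,dz=a$ and $c(1-a)=-c(a)$. For $0\le\rho<1$, define
$$D(t,c)=\int_{-\infty}^t\Phi(z+c)\varphi(z)\,dz,\qquad R_{a,\rho}(z)=\Phi(z+c(a))\,\mathbf 1\{z>t\},$$
where the threshold in $R_{a,\rho}$ solves $D(t,c(a))=\rho a$. For $\rho=0$ it is $-\infty$. Thus $R_{a,\rho}$ describes a player whose preference is $(a,1-a)$.

**Lemma 2.1.** *Suppose $A_i=a\in(0,1)$ and $r(a)=\rho<1$. Let $G_A(z)$ be the probability that A nominates and keeps arm $i$, given $Z_i=z$. For every bounded nonincreasing function $h$,*
$$\int G_A\,h\,\varphi\le\int R_{a,\rho}\,h\,\varphi .$$

*Proof.* Write $G_A(z)=G(z)\mathbf 1\{z>t_0\}$. Here $G(z)$ is the Gaussian measure of the orthant defined by $Z_j\le z+v_i-v_j$ for the other arms $j$ in the support.

The Gaussian isoperimetric inequality [11] says that passing from a set to its Euclidean $\varepsilon$-neighborhood increases $\Phi^{-1}$ of its measure by at least $\varepsilon$. The orthant for $z+\varepsilon$ contains the $\varepsilon$-neighborhood of the orthant for $z$. Hence $\Phi^{-1}(G(z))-z$ is nondecreasing.

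It follows that $G(z)-\Phi(z+c(a))$, which has Gaussian mean zero, is nonpositive to the left of some $z_0$ and nonnegative to its right. In particular, $\int_{-\infty}^xG\varphi\le D(x,c(a))$ for all $x$. So $t_0$ is at least the threshold of $R_{a,\rho}$.

Consequently, $G_A-R_{a,\rho}$ is nonpositive to the left of $z_1=\max\{z_0,t_0\}$ and nonnegative to its right. It also has Gaussian mean zero. Multiplying it by $h(z)-h(z_1)$ and integrating against $\varphi$ proves the claim. ∎

**Lemma 2.2.** *If $c=c(a)$ and $\bar t=(t+t')/2\le0$, then*
$$D(t,c)\,D(t',-c)\le a(1-a)\,\Phi(\bar t)^4 .$$

The proof is in Appendix A.

#### 2.2.4 Outline of the proof

Let $C_0$ be the probability that both players nominate and keep the same arm. We first show that only one arm contributes to $C_0$. Lemma 2.1 then replaces both players by two-arm players. For those players, conflicts are confined to an interval of noise values, whose length is bounded by Lemma 2.2.

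#### 2.2.5 Reduction to one arm

Suppose both players nominate $i$, and let $j\ne i$ lie in both supports. Almost surely,
$$v_i+Z_i>v_j+Z_j,\qquad w_i-Z_i>w_j-Z_j .$$
Adding these inequalities gives $v_i+w_i>v_j+w_j$. This condition does not involve the noise, so at most one arm $i$ contributes to $C_0$. If there is none, then $C_0=0$.

Otherwise, put $a=A_i$, $b=B_i$, $\rho=r(a)$ and $\rho'=r(b)$. On a feasible profile, $a,b\in(0,1)$. We may assume $\rho,\rho'<1$, since otherwise $C_0=0$.

Given $Z_i$, the event that A nominates and keeps $i$ is decreasing in the other noise variables. The corresponding event for B is increasing in them. By Harris's inequality [12], an increasing event and a decreasing event are nonpositively correlated under a product measure. Define $G_B$ in the same way as $G_A$, using the noise $-Z_i$. Applying Lemma 2.1 to each player in turn gives
$$C_0\le\int G_A(z)G_B(-z)\varphi(z)\,dz\le\int R_{a,\rho}(z)R_{b,\rho'}(-z)\varphi(z)\,dz.\tag{2.2}$$

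#### 2.2.6 Bounding the integral

Suppose $a+b\le1$. For fixed $\rho'$, the function $R_{b,\rho'}$ is pointwise nondecreasing in $b$. Indeed, $\Phi$ is log-concave, so $\Phi(z+c')/\Phi(z+c)$ is nonincreasing in $z$ when $c'>c$. The $\rho'$-quantile of the density proportional to $\Phi(z+c)\varphi(z)$ is therefore nonincreasing in $c$.

We may thus replace $b$ by $1-a$ in (2.2), keeping $\rho'$ fixed. With $c=c(a)$, the integral becomes
$$\int\mathbf 1\{t<z<-t'\}\,\Phi(z+c)\Phi(-z-c)\,\varphi(z)\,dz,\tag{2.3}$$
where $D(t,c)=\rho a$ and $D(t',-c)=\rho'(1-a)$. It vanishes if $\bar t=(t+t')/2\ge0$.

Suppose $\bar t<0$. The indicator, the function $\Phi(z+c)\Phi(-z-c)$ and the density $\varphi$ are each symmetric and unimodal about some point. Centering all three at zero can only increase the integral, because their level sets are intervals, and intervals of given lengths overlap most when concentric. Hence (2.3) is at most
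$$\int_{\bar t}^{-\bar t}\Phi(z)\Phi(-z)\varphi(z)\,dz=\delta\big(\Phi(\bar t)^2\big).\tag{2.4}$$

If $r=0$, then $\bar t=-\infty$ and (2.4) equals $1/6$. If $\tau>0$, the last two rates in (2.1) satisfy $\rho\rho'\ge\tau^2$, because $ab\le1/4$. Lemma 2.2 then gives $\Phi(\bar t)^4\ge\rho\rho'\ge\tau^2$, so $C_0\le\delta(\tau)$. This proves part 2, and part 1 on feasible profiles.

To finish part 1, suppose the contributing arm has $a+b>1$. If $a=1$ or $b=1$, then $C=a+b-1$. Otherwise (2.2) applies. By the identity $xy=x+y-1+(1-x)(1-y)$, its right side equals
$$a+b-1+\int R_{1-b,0}(z)R_{1-a,0}(-z)\varphi(z)\,dz .$$
The last integral is at most $1/6$, since $(1-a)+(1-b)\le1$.

For part 3, the rejected masses $d_i=r(A_i)A_i$ satisfy $\sum_id_i^2\le\tau^2/2$. After uniform reselection,
$$A_i-\pi_A(i)=d_i-\frac1N\sum_jd_j .$$
Subtracting the mean does not increase a sum of squares. The same holds for B, so $L\le\tau^2$. Given that someone reselects, the conflict probability is $1/N$. Therefore $C\le C_0+1/N$. ∎

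### 2.3 Theorem 2

#### 2.3.1 Statement

**Theorem 2.2.** *Let $0\le\tau\le1/4$. Consider any protocol, with or without abstention, that satisfies one of the following conditions on all feasible profiles:*

- *$L\le\tau^2$;*
- *$\pi_A\ge(1-\tau)\boldsymbol A$ and $\pi_B\ge(1-\tau)\boldsymbol B$ coordinatewise.*

*Then some feasible profile has $C\ge\delta(\tau)-1/N$.*

Together with Theorem 2.1, this shows that the optimal worst-case conflict probability on feasible profiles, under the constraint $L\le\ell\le1/16$, is within $1/N$ of $\delta(\sqrt\ell)$. In particular, neither the constant $1/6$ nor the conflict-free fraction $3/4$ can be improved uniformly in $N$.

#### 2.3.2 Auxiliary lemma

The following lemma is a form of Border's condition in auction theory [13]. We include a proof.

**Lemma 2.3.** *Let $\xi_1,\dots,\xi_n$ be independent and identically distributed. Let $E_1,\dots,E_n$ be disjoint events with $\Pr(E_j\mid\xi_j)=s(\xi_j)$ for a common function $s$. For every convex, nondecreasing, Lipschitz function $\psi$ on $[0,1]$,*
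$$\mathbb E\,\psi(s(\xi_1))\le\int_0^1\psi(u^{n-1})\,du .$$

*Proof.* Let $s^*$ be the quantile function of $s(\xi_1)$, and let $\psi'\ge0$ be a bounded nondecreasing choice of subgradient. Since the events are disjoint,
$$\int_0^1\psi'(s^*)s^*\,du=\frac1n\,\mathbb E\sum_j\psi'(s(\xi_j))\mathbf 1_{E_j}\le\frac1n\,\mathbb E\max_j\psi'(s(\xi_j))=\int_0^1\psi'(s^*)u^{n-1}\,du .$$
Now integrate the inequality $\psi(u^{n-1})-\psi(s^*)\ge\psi'(s^*)(u^{n-1}-s^*)$. ∎

#### 2.3.3 Proof by a random profile

Draw arms $I,J,K$ independently and uniformly. If $J\ne I$ and $K\ne I$, let $\boldsymbol A$ be uniform on $\{I,J\}$ and $\boldsymbol B$ uniform on $\{I,K\}$. This profile is feasible. For fixed $\omega$, put
$$x(i)=\Pr(J\ne i,\ f=i\mid I=i),\qquad y(i)=\Pr(K\ne i,\ g=i\mid I=i).$$
Write $x=x(I)$ and $y=y(I)$. The two selections are independent given $I$ and $\omega$. Hence the worst-case conflict probability is at least $\mathbb E[xy]$.

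On any of these profiles, let $\tau_A$ and $\tau_B$ be the probabilities that the players fail to select an arm of their supports. Then $L\ge(\tau_A^2+\tau_B^2)/2$, so either hypothesis gives $\tau_A+\tau_B\le2\tau$. The two arms of each support play symmetric roles, and therefore
$$\mathbb E[x+y]\ge(1-1/N)(1-\tau)\ge1-\tau-1/N.\tag{2.5}$$

Set $\theta=\sqrt\tau$, $\beta=1-\theta$ and $\eta=1-2\theta$, and define
$$\psi(u)=\begin{cases}(u-\theta)_+^2/2,&u\le\beta,\\ \eta^2/2+\beta(u-\beta),&u\ge\beta.\end{cases}$$
This function is convex because $\beta\ge\eta$. We claim that, for all $x,y\in[0,1]$,
$$(\beta-x)(\beta-y)+\psi(x)+\psi(y)\ge\eta^2/2.\tag{2.6}$$

**[Case 1]** $x,y\le\beta$. With $p=(x-\theta)_+$ and $q=(y-\theta)_+$, the left side is at least
$$(\eta-p)(\eta-q)+\frac{p^2+q^2}2=\frac{\eta^2+(\eta-p-q)^2}2 .$$

**[Case 2]** $x>\beta$, or symmetrically $y>\beta$. Here $(\beta-x)(\beta-y)\ge-\beta(x-\beta)=\eta^2/2-\psi(x)$, and $\psi(y)\ge0$.

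Apply Lemma 2.3 for each $\omega$, with $n=2$, $(\xi_1,\xi_2)=(I,J)$ and $E_j=\{I\ne J,\ f=\xi_j\}$, and likewise for B. Both $\mathbb E\psi(x)$ and $\mathbb E\psi(y)$ are at most
$$\int_0^1\psi=\frac{\eta^3}6+\frac{\theta\eta^2}2+\frac{\beta\theta^2}2 .$$
Taking expectations in (2.6) and using (2.5), we obtain
$$\mathbb E[xy]\ge\beta(1-\theta^2)-\beta^2+\frac{\eta^2}2-2\int_0^1\psi-\frac1N=\beta\theta\eta+\frac{\eta^3}6-\frac1N=\delta(\tau)-\frac1N.\qquad∎$$

### 2.4 Theorem 3

Now let $M$ players have preferences $\boldsymbol X^1,\dots,\boldsymbol X^M$. Each player has their own rule, which sees only their preference and $\omega$, and no one abstains. A profile is feasible if $S_i=\sum_mX_i^m\le1$ for every $i$. Zero loss means that, on every feasible profile, the selection of player $m$ has law $\boldsymbol X^m$.

An arm can serve only one player, so we define the *waste*
$$W=M-\mathbb E[\text{number of distinct selected arms}].$$
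For two players, $W=C$.

If all preferences are known, zero loss and $W=0$ are attainable on every feasible profile, as conjectured in [1]. This follows directly from the Birkhoff–von Neumann theorem, after padding the preference matrix to a doubly stochastic one.

For private preferences, let $W_{M,N}$ be the infimum, over zero-loss protocols, of the worst waste on a feasible profile. Put $W_M=\sup_{N\ge M}W_{M,N}$.

#### 2.4.1 Statement

**Theorem 2.3.** *As $M\to\infty$,*
$$W_M=\frac{M-\sqrt{M/2}}{e}+o(\sqrt M).$$

#### 2.4.2 Auxiliary lemma

Consider a finite hypergraph with nonempty edges of size at most three and weights $p_e\ge0$. Define
$$\lambda=\sum_ep_e,\qquad d_v=\sum_{e\ni v}p_e,\qquad Q=\sum_vd_v^2,\qquad Q'=\sum_{(e,e'):\,e\cap e'\ne\emptyset}p_ep_{e'}\le Q .$$
Let $T_r$ be the sum of $\prod_ep_e$ over all sets of $r$ pairwise disjoint edges. Write $(M)_r=M(M-1)\cdots(M-r+1)$.

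**Lemma 2.4.** *Fix a constant $K$. Suppose $\lambda\le3$, $Q\le K/\sqrt M$, and $|\kappa_r-1|\le K^r/M$ whenever $T_r>0$. Then*
$$\sum_r(-1)^r\kappa_rT_r=e^{-\lambda}(1-Q'/2)+O_K(M^{-3/4}).$$
*The condition on $\kappa_r$ holds, with an absolute constant $K$, for $M^r/(M)_r$ with $r\le M$ and for $(M(M-1))^r/(M)_{2r}$ with $2r\le M$.*

The proof is in Appendix B.

#### 2.4.3 Outline of the proof

Let $P_i$ be the probability that nobody selects arm $i$. Then
$$W=\sum_i(S_i-1+P_i).\tag{2.7}$$
Both bounds estimate $P_i$ through Lemma 2.4. If $k$ players share an arm equally, the estimates take the form $e^{-1}\big(1-\frac1{2k}-\frac k{4M}\big)$. The first correction is present even under independent selection, and the second comes from coordination. Their sum is smallest at $k=\sqrt{2M}$.

Below, $M$ is large and all implied constants are absolute.

#### 2.4.4 Upper bound

We drive exponential clocks by a Latin hypercube sample [14]. For each arm $i$, draw a uniform permutation $\sigma_i$ of $\{1,\dots,M\}$ and uniform variables $V_i^m\in(0,1)$, all independently. Put $U_i^m=(\sigma_i(m)-V_i^m)/M$. Player $m$ selects the arm that minimizes $-\ln(U_i^m)/X_i^m$. For each player, these are independent exponential variables with rates $X_i^m$, so the loss is zero.

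We use the following facts about negative association [15]. Uniform permutations have this property. It is preserved by independent unions and by nondecreasing functions of disjoint subfamilies. For nonnegative functions of disjoint subfamilies, all monotone in the same direction, it implies $\mathbb E\prod F_m\le\prod\mathbb EF_m$.

Fix an arm $i$, and write $x_m=X_i^m$ and $S=S_i$. Define
$$p_{m,t}=\int_{(t-1)/M}^{t/M}u^{1/x_m-1}\,du,\qquad y_t=\sum_mp_{m,t}\qquad(1\le t\le M),$$
where the integrand is zero if $x_m=0$.

Given the variables of arm $i$, player $m$ selects it with probability $(U_i^m)^{1/x_m-1}$. The event that the player does not select it is increasing in $(U_j^m)_{j\ne i}$. As in [4, 6], negative association therefore gives
$$P_i\le\bar P:=\mathbb E\prod_m\big(1-Mp_{m,\sigma_i(m)}\big).$$

Regard the $p_{m,t}$ as edge weights of a bipartite graph. Then $\lambda=S$ and $Q=\sum_mx_m^2+\sum_ty_t^2$. Since $p_{m,t}\le1/M$, we also have $Q'=Q-\sum p_{m,t}^2\ge Q-1/M$.

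We first bound $Q$ from below. Put $k=\sqrt{2M}$ and $h_t=(2/k)(t/M)^k$. Using $1/(1+z)\ge(3-z)/4$ for $z\ge0$, we get
$$2\sum_th_ty_t\ge\frac4k\sum_m\frac{x_m}{1+kx_m}\ge\frac{3S}k-\sum_mx_m^2 .$$
Also,
$$\sum_th_t^2\le\frac4{k^2}\Big(\frac M{2k+1}+1\Big)\le\frac1k+\frac2M .$$
Since $y_t^2\ge2h_ty_t-h_t^2$, it follows that $Q\ge(3S-1)/k-2/M$.

Next we show that
$$P_i\le e^{-S}\Big(1-\frac{3S-1}{2k}\Big)+O(M^{-3/4}).\tag{2.8}$$

**[Case 1]** $Q\le8/k$. Expanding the product gives $\bar P=\sum_r(-1)^rT_rM^r/(M)_r$. Lemma 2.4 and the bound on $Q$ yield (2.8).

**[Case 2]** $Q>8/k$. The weight $p_{m,t}$ is nondecreasing in both $t$ and $x_m$. Order the players by $x_m$. Negative association of $\sigma_i$ and of $\sigma_i^{-1}$, together with $1-z\le e^{-z-z^2/2}$, gives
$$\bar P\le\min\Big\{\prod_m(1-x_m),\ \prod_t(1-y_t)\Big\}\le e^{-S-Q/4}.\tag{2.9}$$
This is at most $e^{-S}(1-1/k)$, which implies (2.8).

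Finally, put $\alpha=e^{-1}(1-1/k)$. Inequality (2.9) holds for every value of $Q$. Thus, if $S\le1/2$, then $S-1+P_i\le S^2/2\le\alpha S$.

On $[1/2,1]$, the function
$$S\mapsto S-1+e^{-S}\Big(1-\frac{3S-1}{2k}\Big)-\alpha S$$
is convex for large $k$. It is negative at $1/2$ and zero at $1$, so it is nonpositive. At most $2M$ arms have $S_i\ge1/2$. Therefore (2.7) and (2.8) give, for every $N$,
$$W\le\alpha M+O(M^{1/4})=\frac{M-\sqrt{M/2}}e+O(M^{1/4}).$$

#### 2.4.5 Lower bound when $M=2n^2$ with $n$ prime

Take the $n^2$ points and the $n^2$ nonvertical lines of $\mathbb F_n^2$. Each line has $n$ points, each point lies on $n$ lines, and two lines share at most one point. We double both the points and the lines, as follows.

- Give each point $P$ an independent uniform *label* $\xi_P\in\{1,\dots,N\}^2$. The two arms of the label occupy the *positions* $(P,1)$ and $(P,2)$.
- Seat the players uniformly at random, two on each line. Each player puts weight $1/(2n)$ on the arm in each position of their line.

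Say that a player *takes* a position of their line if the $2n$ arms on the line are distinct and the player selects the arm in that position.

With probability at least $1-M^2/N$, all $M$ positions hold distinct arms. The profile is then feasible, and under a zero-loss protocol the number of wasted selections equals the number of untaken positions. Hence the worst waste of the protocol is at least
$$\mathbb E[\text{number of untaken positions}]-M^3/N.\tag{2.10}$$

Fix $\omega$, a position $(P,j)$ and its label $\xi_P=\xi$. Let $s_m=s_m(\xi,j)$ be the probability that player $m$ takes $(P,j)$ when seated on a line through $P$. Let $y_{mm'}$ be the probability that at least one of $m,m'$ takes it when both sit on that line. These probabilities are over the other labels, and they do not depend on the point or the line. Put
$$\bar s=\frac1M\sum_ms_m,\qquad\mu=2n\bar s,\qquad V=\frac1M\sum_ms_m^2 .$$

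When $(\xi,j)$ is uniformly random,
$$\mathbb E\mu\le1,\qquad\mathbb EV\le\frac1{2(2n-1)}.\tag{2.11}$$
The first bound holds because a player takes at most one of $2n$ positions. The second follows from Lemma 2.3, applied to the $n$ labels on a line with $\psi(u)=u^2$ and $s(\xi)=s_m(\xi,1)+s_m(\xi,2)$.

The lines through $P$ have no other common point, so their remaining labels are independent. Given $\omega$ and $\xi$, the probability that $(P,j)$ is untaken is therefore
$$P_0=\mathbb E\prod_{l=1}^n\big(1-y_{m_lm_l'}\big),$$
where $\{m_l,m_l'\}$, $1\le l\le n$, is a uniformly random sequence of disjoint pairs of players.

Form a hypergraph whose vertices are these $n$ lines and the $M$ players. Give the edge $\{l,m,m'\}$ the weight $y_{mm'}/\binom M2$. Expanding the product gives
$$P_0=\sum_{r=0}^n(-1)^r\frac{(M(M-1))^r}{(M)_{2r}}\,T_r .$$

Assume for now that $\mu\le3$. We estimate $\lambda$ and $Q$.

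Let $\bar y$ be the average of $y_{mm'}$. Given the labels on one line, let $F$ be the fraction of all players who would take $(P,j)$ if seated there. Then $\mathbb EF=\bar s$, and Jensen's inequality gives
$$\bar y=\mathbb E\Big[2F-\frac{F(FM-1)}{M-1}\Big]\le2\bar s-\bar s^2+\frac{\bar s}{M-1}.$$
We also have $y_{mm'}\le s_m+s_{m'}$. Thus $\lambda=n\bar y$ satisfies
$$\lambda\le\mu\le3,\qquad\lambda\le\mu-\frac{\mu^2}{4n}+O(1/M).$$

A line has degree $\bar y\le\mu/n$, and player $m$ has degree at most $(s_m+2\bar s)/n$. Hence
$$Q\le\frac{\mu^2}n+2V+O(1/M).$$
Since $V\le\bar s\le3/(2n)$, Lemma 2.4 applies and gives
$$P_0\ge e^{-\mu}\Big(1-\frac{\mu^2}{4n}-V\Big)-O(M^{-3/4}).$$

On $[0,3]$ we have $e^{-\mu}\ge e^{-1}(2-\mu)+e^{-3}(\mu-1)^2/2$. Replacing $\mu$ by $1$ in $e^{-\mu}(\mu^2/(4n)+V)$ costs $O(|\mu-1|/n)$. The quadratic term absorbs this cost up to $O(n^{-2})$. Therefore
$$P_0\ge e^{-1}\Big(2-\mu-\frac1{4n}-V\Big)-O(M^{-3/4}).$$
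This inequality also holds when $\mu>3$, because its right side is then negative.

By (2.11), the average of $P_0$ is at least $e^{-1}(1-\frac1{2n})-O(M^{-3/4})$. Summing over the positions and letting $N\to\infty$ in (2.10), we conclude that
$$W_{2n^2}\ge\frac{2n^2-n}e-O(\sqrt n).\tag{2.12}$$

#### 2.4.6 General $M$

Giving two groups of players disjoint sets of arms shows that $W_{M_1+M_2}\ge W_{M_1}+W_{M_2}$. Thus $\Delta(M)=M/e-W_M$, with $\Delta(0)=0$, is subadditive.

Let $n$ be the largest prime with $2n^2\le M$. By the prime number theorem, $M'=M-2n^2=o(M)$. By (2.12),
$$\Delta(M)\le\frac{\sqrt{M/2}}e+O(M^{1/4})+\Delta(M').$$
Since $M'\le M/2$ for large $M$, iteration gives $\Delta(M)\le O(\sqrt M)$. Applying this bound to $M'$ gives $\Delta(M')\le o(\sqrt M)$, which proves Theorem 2.3. ∎

### 2.5 Conjecture

Smaller popularities should make conflicts much rarer.

**Conjecture 2.1.** *Let $k\ge2$ be an integer. For two players whose profiles satisfy $\max_iS_i\le2/k$, the optimal worst-case conflict probability at zero loss tends to $((k-1)!)^2/(2k-1)!$ as $N\to\infty$.*

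Theorems 2.1 and 2.2 prove the case $k=2$. We do not prove the other cases.

## 3 Numerical Demonstrations

### 3.1 Baselines

We compare the protocol of Theorem 2.1, part 1, with two other zero-loss protocols. In *independent selection*, the players ignore the shared randomness, so $C=\sum_iA_iB_i$. In *opposed quantiles*, they share one uniform variable $U$. Player A selects the $U$-quantile of $\boldsymbol A$, and player B selects the $(1-U)$-quantile of $\boldsymbol B$.

### 3.2 Performance comparison

The following conflict probabilities are exact.

| $\boldsymbol A$ | $\boldsymbol B$ | Independent | Opposed quantiles | Theorem 2.1 |
|---|---|---|---|---|
| $(\frac12,\frac12,0)$ | $(\frac12,\frac12,0)$ | $1/2$ | $0$ | $0$ |
| $(\frac13,\frac13,\frac13)$ | $(\frac13,\frac13,\frac13)$ | $1/3$ | $1/3$ | $0$ |
| $(\frac12,\frac12,0)$ | $(0,\frac12,\frac12)$ | $1/4$ | $1/2$ | $1/6$ |

In the last row, our protocol has a conflict exactly when $Z_1<Z_2<Z_3$. Each baseline reaches $1/2$ on a feasible profile, three times the guarantee of Theorem 2.1.

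The optimal trade-off on feasible profiles, in the limit $N\to\infty$, takes the following values.

| Allowed loss $\ell$ | 0 | 0.0001 | 0.0016 | 0.0081 | 0.0256 | 0.0625 |
|---|---|---|---|---|---|---|
| Conflict probability $\delta(\sqrt\ell)$ | 0.1667 | 0.1573 | 0.1320 | 0.0947 | 0.0493 | 0 |

## 4 Conclusion

We determined how far conflict-free preference satisfaction extends to players who share classical randomness but do not communicate. On feasible profiles with many arms, two players must accept a worst-case conflict probability of $1/6$ at zero loss, or a loss of $1/16$ to make conflicts vanish in the limit. One family of Gaussian protocols attains the optimal curve between these endpoints. For $M$ players and an unrestricted number of arms, shared randomness improves the worst-case waste of independent selection by $(1+o(1))\sqrt{M/2}/e$.

We leave open Conjecture 2.1, the exact optimum for each finite $N$, and the corresponding optima for entangled players.

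## Appendix A: Proof of Lemma 2.2

**Step 1.** We show that, for $z\le0$ and all real $r$,
$$\Phi(z+r)\Phi(z-r)\le e^{-r^2/2}\,\Phi(z)^2.\tag{A.1}$$
Let $X,Y$ be independent standard normal variables. Shifting their densities and using symmetry gives
$$\Phi(z+r)\Phi(z-r)=e^{-r^2}\,\Phi(z)^2\;\mathbb E\big[\cosh(r(X-Y))\mid X\le z,\ Y\le z\big].$$
The conditional density of $X-Y$ at $w$ is proportional to $e^{-w^2/4}\Phi((2z-|w|)/\sqrt2)$. For $w>0$, its ratio to $\varphi(w)$ has logarithmic derivative
$$\frac w2-\frac{\varphi(x)}{\sqrt2\,\Phi(-x)},\qquad x=\frac{w-2z}{\sqrt2}\ge\frac w{\sqrt2}.$$
This is nonpositive, because $\varphi(x)\ge x\Phi(-x)$. Hence the conditional law of $|X-Y|$ is stochastically smaller than the absolute value of a standard normal variable. The conditional expectation is therefore at most $e^{r^2/2}$, which proves (A.1).

**Step 2.** The Prékopa–Leindler inequality [16] states that nonnegative integrable functions with $F(x)G(y)\le H(\frac{x+y}2)^2$ for all $x,y$ satisfy $\int F\int G\le(\int H)^2$.

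Let $x\le t$ and $y\le t'$. Write $x=z+d$ and $y=z-d$, so that $z\le\bar t\le0$. By (A.1),
$$\varphi(x)\Phi(x+c)\cdot\varphi(y)\Phi(y-c)\le e^{-d^2-(d+c)^2/2}\,\varphi(z)^2\Phi(z)^2\le e^{-c^2/3}\,\varphi(z)^2\Phi(z)^2 .$$
Taking $H(z)=e^{-c^2/6}\varphi(z)\Phi(z)\mathbf 1\{z\le\bar t\}$ gives
$$D(t,c)D(t',-c)\le\tfrac14\,e^{-c^2/3}\,\Phi(\bar t)^4 .$$

**Step 3.** We use an argument of Pólya [17]. The number $(2a-1)^2$ is the standard Gaussian measure of a centered square of area $2c^2$. It is at most the measure of the centered disk of the same area, which is $1-e^{-c^2/\pi}$. Since $\pi>3$,
$$4a(1-a)\ge e^{-c^2/\pi}\ge e^{-c^2/3}.$$
Together with Step 2, this proves the lemma. ∎

## Appendix B: Proof of Lemma 2.4

Give each ordered $r$-tuple of edges the product of its edge weights. All tuples together weigh $\lambda^r$, and those with pairwise disjoint edges weigh $r!\,T_r$.

The tuples in which one specified pair of entries intersects weigh $\lambda^{r-2}Q'$. Now require two specified pairs of entries to intersect. If the pairs share no index, the weight is $\lambda^{r-4}Q'^2$. If they share an index, it is at most
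$$\lambda^{r-3}\sum_ep_e\Big(\sum_{v\in e}d_v\Big)^2\le3\lambda^{r-3}Q^{3/2},$$
since $d_v\le\sqrt Q$ and $\sum_ep_e\sum_{v\in e}d_v=Q$.

The Bonferroni inequalities therefore give, for every $r\ge0$,
$$r!\,T_r=\lambda^r-\binom r2\lambda^{r-2}Q'+O_K\big(r^43^rM^{-3/4}\big),$$
where the middle term is zero for $r<2$. Multiplying by $(-1)^r/r!$ and summing yields
$$\sum_r(-1)^rT_r=e^{-\lambda}(1-Q'/2)+O_K(M^{-3/4}).$$
Since $T_r\le3^r/r!$, inserting the factors $\kappa_r$ changes the sum by at most $e^{3K}/M$.

For the last assertion, let $r\le M$. We have $(M)_r\ge(M!)^{r/M}\ge(M/e)^r$ and $1-(M)_r/M^r\le r^2/M$. Hence
$$0\le\frac{M^r}{(M)_r}-1\le\frac{r^2e^r}M\le\frac{(4e)^r}M .$$
The factor $(M(M-1))^r/(M)_{2r}$ lies between $1$ and $M^{2r}/(M)_{2r}$. Thus $K=(4e)^2$ suffices for both sequences. ∎
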